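\documentclass[10pt,conference]{IEEEtran}

\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newcommand{\E}{\mathsf{E}}
\newcommand{\Ent}{\mathbb{H}}
\newcommand{\SNR}{\mathrm{SNR}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\amax}{\bar{\alpha}}

\title{A Short Proof of Bounded Capacity\\ for Multipath Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Non-coherent multipath channels with independent, stationary path
gains are considered, where the variances of the gains are bounded
above and their normalized entropy rates are bounded below. Koch and
Lapidoth proved that capacity is bounded in the signal-to-noise ratio
if the ratio of each variance to the preceding one is eventually
bounded away from zero. A short proof of this theorem is given, in
which the receiver is told the integer part of the logarithm of the
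received power. For memoryless Rayleigh paths of variances
$e^{-m\ell}$, with $m$ a positive integer, the supremum of the
capacity is shown to be within $3$ nats of $\log m$.
\end{abstract}

\section{Introduction}
\label{sec:intro}
This paper revisits the high signal-to-noise ratio (SNR) behavior of
non-coherent multipath fading channels. With a single path of finite
entropy rate, capacity grows double-logarithmically in the SNR
\cite{LM03}. With infinitely many paths it need not grow to infinity at
all: Koch and Lapidoth \cite{KL08} showed, for the model described
below, that capacity is bounded if the variances of the path gains
decay at most geometrically from one path to the next.

Their proof, which builds on work with Sotiriadis \cite{KLS09}, applies
the duality bound of \cite{LM03} with a Cauchy-type output density
whose scale is set by an earlier output. It then controls the expected
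logarithm of the output magnitude using two further lemmas of
\cite{LM03}. The simplest proof known to us is the later one in
\cite[Sec.~5.1]{KL10}.\footnote{Section and equation numbers of
\cite{KL10} refer to the arXiv version.} It keeps the duality bound and
the Cauchy-type density, but lets the expected logarithms telescope and
bounds the remaining ones by stochastic ordering. Bounded capacity has
also been established, by different arguments, for certain interference
networks with memoryless Gaussian fading \cite{VK15}, \cite{VKV26}.

Here we give a proof that needs no duality bound, no auxiliary output
density, and no logarithmic moments of the output. It rests on one
observation: \emph{the order of magnitude of the received power is
cheap to describe}. The logarithm of this power can jump up by any
amount, but it can only come down at a bounded speed. Over a long
block it rises about as much as it falls, so its integer part can be
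described with a bounded number of nats per channel use, whatever the
SNR. Once the receiver has this description, it knows the variance of
every output up to a factor of $e$, and the Gaussian bound on entropy
suffices.

Two ingredients are taken from \cite{KL08} and are proved again here:
the reformulation \eqref{eq:lag} of the hypothesis, and the lower bound
\eqref{eq:lower} on the conditional output entropy. Giving side
information to the receiver is a standard device, and describing a
slowly varying function by its quantized increments is classical
\cite{KT59}. The contribution is the choice of side information and the
bound on its entropy. Beyond elementary properties of entropy, the only
result we quote is the entropy power inequality, which \cite{KL08} and
\cite{KL10} use as well.

\subsection{Channel Model}
\label{sub:model}
The model is that of \cite{KL08}. Complex inputs $x_1,x_2,\ldots$
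produce the outputs
\begin{equation}
  Y_k=\sum_{\ell=0}^{k-1}H_k^{(\ell)}x_{k-\ell}+Z_k,
  \qquad k=1,2,\ldots
  \label{eq:channel}
\end{equation}
The noise samples $Z_k$ are independent and identically distributed
(IID) circularly-symmetric complex Gaussians of variance $\sigma^2>0$.
For every $\ell\geq0$, the gains $\{H_k^{(\ell)}\}_{k\geq1}$ of path
$\ell$ form a stationary complex process of mean zero, variance
$\alpha_\ell$, and differential entropy rate
\begin{equation*}
  h_\ell\triangleq\lim_{n\to\infty}\frac1n\,
  h\big(H_1^{(\ell)},\ldots,H_n^{(\ell)}\big).
\end{equation*}
The gain processes, which need not be Gaussian, the noise process, and
the input sequence are mutually independent. Only the laws of the gains
are known to the transmitter and the receiver. Logarithms are natural.
With $\cL\triangleq\{\ell:\alpha_\ell>0\}$, we assume
\begin{equation}
  \amax\triangleq\sup_{\ell\geq0}\alpha_\ell<\infty,
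  \quad
  \kappa\triangleq\inf_{\ell\in\cL}(h_\ell-\log\alpha_\ell)>-\infty.
  \label{eq:assume}
\end{equation}

In \cite{KL08} the second condition is stated as
$\inf_{\ell\in\cL}h_\ell>-\infty$. This implies ours, because
$\kappa\geq\inf_{\ell\in\cL}h_\ell-\log\amax$. We use the weaker form
\eqref{eq:assume} since, in view of
$h_\ell\leq\log(\pi e\alpha_\ell)$, the stronger one excludes positive
variances that tend to zero.

\subsection{Channel Capacity}
\label{sub:capacity}
We write $A_1^n$ for $(A_1,\ldots,A_n)$ and $\Ent(\cdot)$ for the
entropy of a discrete random variable. For $\mathsf{P}>0$, let
$\SNR\triangleq\mathsf{P}/\sigma^2$ and
\begin{equation}
  C(\SNR)\triangleq\varliminf_{n\to\infty}\frac1n\sup I(X_1^n;Y_1^n),
  \label{eq:capacity}
\end{equation}
the supremum being over the laws of $X_1^n$ for which
\begin{equation}
  \frac1n\sum_{k=1}^n\E\big[|X_k|^2\big]\leq\mathsf{P}.
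  \label{eq:power}
\end{equation}

\subsection{Main Result}
\label{sub:result}
\begin{theorem}
\label{thm:main}
For the channel of Section~\ref{sub:model}, suppose that
\begin{equation}
  \varliminf_{\ell\to\infty}\frac{\alpha_{\ell+1}}{\alpha_\ell}>0,
  \label{eq:hyp}
\end{equation}
with the conventions $0/0=0$ and $a/0=\infty$ for $a>0$. Then there are
positive integers $d$ and $m$ such that
\begin{equation}
  \alpha_{\ell+d}\geq e^{-m}\alpha_\ell,\qquad \ell\geq0,
  \label{eq:lag}
\end{equation}
and for any such pair
\begin{equation}
  \sup_{\SNR>0}C(\SNR)\leq
  \mathsf{K}\triangleq2+\log(1+m)+\log(\pi e)-\kappa.
  \label{eq:bound}
\end{equation}
In particular, capacity is bounded in the SNR. The same bound holds
with a limsup in place of the liminf in \eqref{eq:capacity}.
\end{theorem}

This contains \cite[Thm.~1]{KL08}, together with its limsup version.
The proof is in Section~\ref{sec:proof}. Section~\ref{sec:tight}, which
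is not needed for it, shows that the term $\log(1+m)$ has the right
order of growth.

\section{Proof of Theorem~\ref{thm:main}}
\label{sec:proof}
By \eqref{eq:hyp} there are $\rho>0$ and $d\geq1$ such that
$\alpha_{\ell+1}\geq\rho\alpha_\ell>0$ for all $\ell\geq d$. The ratio
$\alpha_\ell/\alpha_{\ell+d}$ is then finite for every $\ell\geq0$ and
at most $\rho^{-d}$ for $\ell\geq d$. It is therefore bounded, which
gives \eqref{eq:lag} for a large enough $m$.

Now let $d,m$ be any pair satisfying \eqref{eq:lag}, and let $X_1^n$
satisfy \eqref{eq:power}. For $k\leq n$, define the received power and
its \emph{level} by
\begin{equation*}
  S_k\triangleq\sigma^2+\sum_{j=1}^k\alpha_{k-j}|X_j|^2,
  \qquad
  M_k\triangleq\left\lfloor\log\frac{S_k}{\sigma^2}\right\rfloor\geq0,
\end{equation*}
so that $S_k=\sigma^2$ and $M_k=0$ for $k\leq0$. The summands in
\eqref{eq:channel} are independent and of mean zero given the inputs,
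whence $\E[|Y_k|^2\,|\,X_1^n]=S_k$ for $k\geq1$.

Since $M_1^n$ is a function of $X_1^n$,
\begin{align}
  I(X_1^n;Y_1^n)
  &=I(M_1^n;Y_1^n)+I(X_1^n;Y_1^n|M_1^n)\nonumber\\
  &\leq\Ent(M_1^n)+h(Y_1^n|M_1^n)-h(Y_1^n|X_1^n).
  \label{eq:genie}
\end{align}
(Both differential entropies are finite, because the outputs contain
Gaussian noise and have finite variance.) We treat the three terms in
turn.

\emph{The levels.}
By \eqref{eq:lag} we have $S_k\geq e^{-m}S_{k-d}$, so the integers
\begin{equation*}
  D_k\triangleq M_k-M_{k-d}+m,\qquad k=1,\ldots,n,
\end{equation*}
are nonnegative. They determine $M_1^n$ recursively, and their sum is
$nm+M_{n-d+1}+\cdots+M_n$. Jensen's inequality and \eqref{eq:power}
give $\E[M_k]\leq\log(1+\amax n\SNR)$, and hence
\begin{equation*}
  \sum_{k=1}^n\E[D_k]\leq nm+d\log(1+\amax n\SNR).
\end{equation*}
Comparison with the geometric law $q(j)=m^j/(1+m)^{j+1}$, $j\geq0$,
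shows that
\begin{equation*}
  \Ent(D_k)\leq\E\left[\log\frac1{q(D_k)}\right]
  \leq\log(1+m)+\frac{\E[D_k]}{m}.
\end{equation*}
Summing over $k$, we obtain
\begin{equation}
  \Ent(M_1^n)\leq n+n\log(1+m)+\frac dm\log(1+\amax n\SNR).
  \label{eq:levels}
\end{equation}

\emph{The outputs given the levels.}
We have $\E[|Y_k|^2\,|\,M_k]=\E[S_k|M_k]\leq\sigma^2e^{M_k+1}\leq eS_k$.
A complex random variable of second moment $s$ has entropy at most
$\log(\pi es)$, so
\begin{equation}
  h(Y_1^n|M_1^n)\leq\sum_{k=1}^n h(Y_k|M_k)
  \leq\sum_{k=1}^n\E\big[\log(\pi e^2S_k)\big].
  \label{eq:upper}
\end{equation}

\emph{The outputs given the inputs.}
We use the entropy power inequality in its linear form \cite{Lieb78}:
if $U_1,\ldots,U_J$ are independent complex random variables of finite
variance and finite entropy, and if $\sum_j|c_j|^2=1$,
then\footnote{The usual form \cite[Thm.~16.6.3]{CT91}, applied in
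$\mathbb{C}=\mathbb{R}^2$, reads
$e^{h(\sum_jc_jU_j)}\geq\sum_j|c_j|^2e^{h(U_j)}$. Inequality
\eqref{eq:epi} follows by concavity of the logarithm.}
\begin{equation}
  h\Big(\sum_jc_jU_j\Big)\geq\sum_j|c_j|^2h(U_j).
  \label{eq:epi}
\end{equation}
Fix $k$ and the inputs, and let $s_k$ be the resulting value of $S_k$.
By \eqref{eq:channel}, $Y_k/\sqrt{s_k}$ is a linear combination of the
variables $Z_k/\sigma$ and $H_k^{(\ell)}/\sqrt{\alpha_\ell}$ (for
$\ell\in\cL$, $\ell<k$), and the squared magnitudes of the coefficients
sum to one. Let $F$ consist of all $Z_j$ and $H_j^{(\ell)}$ with
$j,\ell<k$. Given $F$, the above variables are still independent, and
each depends on $F$ only through its own past. For a stationary
process, the entropy given a finite past is at least the entropy rate.
Therefore
\begin{align*}
  h\big(H_k^{(\ell)}/\sqrt{\alpha_\ell}\,\big|\,F\big)
  &\geq h_\ell-\log\alpha_\ell\geq\kappa,\\
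  h(Z_k/\sigma\,|\,F)&=\log(\pi e)\geq\kappa,
\end{align*}
where the last step holds because $\cL$ is nonempty and
$h_\ell\leq\log(\pi e\alpha_\ell)$. Applying \eqref{eq:epi} for almost
every value of $F$ and averaging gives $h(Y_k|F)\geq\log s_k+\kappa$.
As $F$ and the inputs determine $Y_1^{k-1}$, averaging over the inputs
and using the chain rule yields
\begin{equation}
  h(Y_1^n|X_1^n)\geq\sum_{k=1}^n\E[\log S_k]+n\kappa.
  \label{eq:lower}
\end{equation}

When \eqref{eq:levels}, \eqref{eq:upper}, and \eqref{eq:lower} are
inserted in \eqref{eq:genie}, the terms $\E[\log S_k]$ cancel and we
are left with
\begin{equation}
  \frac1nI(X_1^n;Y_1^n)\leq\mathsf{K}+\frac d{mn}\log(1+\amax n\SNR).
\end{equation}
The right-hand side does not depend on the input law, and for every SNR
it tends to $\mathsf{K}$ as $n\to\infty$. The proof is complete.
\hfill$\blacksquare$

\section{Channels for Which the Bound Is Nearly Tight}
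\label{sec:tight}
Suppose that the gains of each path are IID circularly-symmetric
Gaussians, with $\alpha_\ell=e^{-m\ell}$ for a positive integer $m$.
Then $\kappa=\log(\pi e)$ and \eqref{eq:lag} holds with $d=1$, so
$\mathsf{K}=2+\log(1+m)$. The bound in \cite[Eq.~(25)]{KL10} is
$m/2+\log(2\pi)-1$. It is smaller than $\mathsf{K}$ for $m\leq6$, but
it grows linearly in $m$. The true growth is logarithmic.

\begin{theorem}
\label{thm:tight}
Let the gains of each path in Section~\ref{sub:model} be IID
circularly-symmetric Gaussians with $\alpha_\ell=e^{-m\ell}$, where $m$
is a positive integer. Then
\begin{equation}
  \log m-3\leq\sup_{\SNR>0}C(\SNR)\leq\log(1+m)+2.
\end{equation}
\end{theorem}

\begin{IEEEproof}
The upper bound is \eqref{eq:bound}. For the lower bound we use inputs
of log-uniform power, as in \cite{LM03} and \cite{KL10}. Let
$X_k=\sigma e^{T_k/2}$, with $T_1,T_2,\ldots$ IID and uniform on
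$[0,m]$. Then $\sigma^2\leq|X_k|^2\leq\sigma^2e^m$, so \eqref{eq:power}
holds with $\SNR=e^m$, and
\begin{equation*}
  |X_k|^2\leq S_k\leq|X_k|^2+\sigma^2+\frac{\sigma^2}{1-e^{-m}}
  \leq4|X_k|^2.
\end{equation*}
The variable $V_k\triangleq|Y_k|^2/S_k$ is exponential of mean one.
Bounding its density by $1$ on $(0,1)$ and using $\log v\leq v/e$ on
$[1,\infty)$ gives $\E|\log V_k|\leq1+1/e$. Thus the error
\begin{equation*}
  \Delta_k\triangleq\log\frac{|Y_k|^2}{\sigma^2}-T_k
  =\log\frac{S_k}{|X_k|^2}+\log V_k
\end{equation*}
satisfies $\E|\Delta_k|\leq\log4+1+1/e<3$. Since the Laplace law
maximizes entropy for a given absolute moment,
\begin{equation*}
  h(T_k|Y_k)\leq h(\Delta_k)\leq\log\big(2e\,\E|\Delta_k|\big)
  \leq\log(6e)<3.
\end{equation*}
Consequently,
\begin{equation*}
  I(X_1^n;Y_1^n)\geq h(T_1^n)-\sum_{k=1}^nh(T_k|Y_k)\geq n(\log m-3)
\end{equation*}
for every $n$, and so $C(e^m)\geq\log m-3$.
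\end{IEEEproof}

\end{document}
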